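\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\vxi}{\underline{\xi}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

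\begin{document}

\title{The Length of Linear Alignment in Generic Groupcast Networks: Cycle-Volume Bounds for Every Interference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks in which every destination wants $L$ of the $K$ sources, and ask how many transmissions $n^*(\eps)$ linear precoding needs to give each source the rate $(1-\eps)/(L+1)$. We assume random coding coefficients from a large prime field and algebraically independent transfer functions, and we allow packets of any length. Let $\Gamma(R)$ be the largest product of $R/|\gamma|$ over independent cycles $\gamma$ that lie in one ball of radius $R$ of the interference graph. For every interference graph we prove that $\Gamma(c/(L\eps))^{39/40}\le n^*(\eps)\le (L+1)\Gamma(C\alpha/\eps)$. Here $c$ and $C$ are absolute constants, and $\alpha$ is bounded for planar graphs and at most logarithmic in the number of terminals in general. The lower bound requires each destination to be within distance $c/(L\eps)$ of a source it wants. For large two-dimensional cellular arrays this gives $\log n^*(\eps)=\Theta(\eps^{-2}\log(1/\eps))$, independently of the number of cells. For regular expanders of fixed degree at least three we prove $\log n^*(\eps)=\Theta(K\log(1/\eps))$ for small $\eps$, even if there are no short cycles. Hence the logarithmic factor cannot be removed from the upper bound.
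\end{abstract}

\section{Introduction}
When its interior nodes perform linear network coding \cite{ACLY,KM}, a network behaves like an interference channel. Precoding-based network alignment (PBNA) leaves the interior coefficients random and lets the sources code across several transmissions, so that the unwanted signals overlap at each destination \cite{DVJM,Meng,HWS}. The obstacle to using it is the number of transmissions, which in the standard construction is exponential in the number of alignment constraints.

Das, Banerjee and Vishwanath \cite{DBV} proposed to read this cost from the \emph{interference graph}, which joins each destination to the sources that disturb it. Suppose that each destination wants $L$ sources. Under nondegeneracy conditions, they showed that a forest supports rate $1/(L+1)$ in $L+1$ transmissions, and that one cycle can rule out this rate at every finite length. For a general graph they break all cycles by deleting up to $d$ edges per destination, which lowers the rate to $1/(L+d+1)$. In this paper we ask, for an arbitrary interference graph, how many transmissions are needed to come close to $1/(L+1)$, and when this number stays bounded as the network grows.

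\textbf{Related Work:} Precoders built from monomials in the channel coefficients are due to Cadambe and Jafar \cite{CJ}. They were shortened in \cite{OT} and extended to general demands in \cite{KRWY}. Aligning within clusters of a large cellular network was proposed in \cite{TG}. The closest lower bounds concern fully connected unicast channels. Bresler and Tse \cite{BT} solved the case $K=3$. For $K\ge4$, Li and \"Ozg\"ur \cite{LO} proved that a linear scheme over $n$ fading blocks loses a fraction at least $1/(20\sqrt n)$ of the rate $1/2$. They also proved a loss of order $n^{-1/4}$ while $n$ is below about $2^{(K-2)(K-3)}$. Delay in ergodic alignment is studied in \cite{JAP}. We know of no earlier quantitative lower bound for general interference graphs.

Several of our tools come from elsewhere. The schemes use padded decompositions of graphs \cite{Bartal,KPR,AGGNT} and Fujishige's minimum-norm base \cite{Fuji}. Their exponent sets are almost invariant sets of flows, of the kind that occurs in the isoperimetry of free metabelian groups \cite{SZ}. The main lower bounds rescale a scheme to a balanced position, following Kempf and Ness \cite{KN} and Forster \cite{Forster}. They then compare subspaces through their orthogonal projections, as Lubotzky and Zelmanov \cite{LZ} do for dimension expanders.

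\textbf{Main Results:} We consider linear precoding with random coefficients from a large prime field, in networks whose nonzero transfer functions are algebraically independent. Let $n^*(\eps)$ be the least number of transmissions that supports rate $(1-\eps)/(L+1)$. We introduce a graph parameter, the \emph{cycle volume} $\Gamma(R)$, and prove that
\begin{equation}\label{eq:main}
\Gamma\Big(\frac{c}{L\eps}\Big)^{39/40}\ \le\ n^*(\eps)\ \le\ (L+1)\,\Gamma\Big(\frac{C\alpha}{\eps}\Big)
\end{equation}
with absolute constants $c,C$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound holds for all demands. The lower bound holds if each destination is within distance $c/(L\eps)$, in the interference graph, of a source it wants. The parameter $\alpha$ is bounded for planar graphs, lattices and graphs of bounded diameter, and it is always $O(\log(K+M))$, where $M$ is the number of destinations. Roughly, a cycle of length $\ell<1/\eps$ costs a factor $1/(\eps\ell)$ in length, and these factors multiply over cycles that lie within distance $1/\eps$ of one another.

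For small $\eps$ we obtain the following consequences.
\begin{itemize}
\item Large $k$-dimensional cellular arrays with $k\ge2$ have $\log n^*(\eps)=\Theta(\eps^{-k}\log(1/\eps))$.
\item Interference graphs of bounded degree that exclude a fixed minor admit schemes whose length does not depend on the size of the network. That length may have to be doubly exponential in $1/\eps$.
\item Fully connected unicast networks with $K\ge3$ have $n^*(\eps)=(\Theta(1/\eps))^{K^2-3K+1}$, with constants independent of $K$.
\end{itemize}
We also show that regular expanders of degree at least three need exponentially many transmissions in $K$, for any demands (Theorem \ref{thm:expander}). So it is not enough for the graph to look like a forest locally. In small characteristic we prove only a weaker lower bound, which still has the right order in $\eps$ for each fixed network with local demands (Theorem \ref{thm:charp}).

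Section \ref{sec:model} gives the model and the graph parameters. Section \ref{sec:ach} constructs the schemes, Section \ref{sec:conv} proves the lower bounds, and Section \ref{sec:top} evaluates them on particular topologies. Section \ref{sec:concl} concludes.

\section{System Model and Preliminaries}\label{sec:model}
{\em Notation:} For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the trace norm. For $\phi\in\bR/\bZ$, we write $\|\phi\|$ for the distance to zero and $\chi(\phi)=\exp(2\pi\sqrt{-1}\,\phi)$.

\textbf{System Model:} We use the model of \cite{DBV}. A directed acyclic network has sources $S_1,\dots,S_K$ and destinations $D_1,\dots,D_M$. If $S_j$ sends $x_j\in\bF_q$, then $D_i$ receives $\sum_j m_{ij}(\vxi)x_j$. The transfer function $m_{ij}$ is an integer polynomial in the coding coefficients $\vxi$. Destination $D_i$ wants a set $\cA_i$ of $L$ sources, each with $m_{ij}\not\equiv0$. The other sources with $m_{ij}\not\equiv 0$ form the set $\cB_i$, which is nonempty. Every source is wanted by some destination.

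We assume throughout that the network is \emph{generic}, meaning that its nonzero transfer functions are algebraically independent over $\bQ$. When we work in a fixed characteristic $p$, we assume this over $\bF_p$. Both conditions hold if each nonzero $m_{ij}$ depends on a coefficient that enters no other transfer function. In particular, every choice of the sets $\cA_i,\cB_i$ occurs in a generic network.

\textbf{Interference Alignment:} There are $n$ transmissions, with independent uniformly random coefficients $\vxi^{(1)},\dots,\vxi^{(n)}$. Each carries a packet of $N$ symbols, and $N=1$ is the case treated in \cite{DBV}. Let $\mM_{ij}$ be the $nN\times nN$ block-diagonal matrix with blocks $m_{ij}(\vxi^{(k)})I_N$. Source $S_j$ uses an $nN\times a$ precoding matrix $\mV_j$, which may depend on all the coefficients. Put
\[
\cU_i=\textrm{span}[\mM_{ij}\mV_j:S_j\in\cA_i],\qquad \cW_i=\textrm{span}[\mM_{ij}\mV_j:S_j\in\cB_i].
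\]
All destinations can decode exactly when
\begin{equation}\label{eq:dec}
\dim\cU_i=La\quad\text{and}\quad\cU_i\cap\cW_i=\{0\}\qquad\text{for all }i.
\end{equation}
The rate is $a/(nN)$. It is at most $1/(L+1)$, because $\dim\cW_i\ge a$.

Call $(n,N,a)$ \emph{feasible} if the probability that \eqref{eq:dec} has a solution does not tend to zero as $q\to\infty$ through the primes. For $0<\eps<1$, let $n^*(\eps)$ be the least $n$ for which some feasible triple has rate at least $(1-\eps)/(L+1)$. Define $n_p^*(\eps)$ in the same way, with $q$ running through the powers of a fixed prime $p$.

\begin{lem}\label{lem:transfer}
A triple is feasible if and only if \eqref{eq:dec} has a solution over $\bC$ for all complex values of the entries $m_{ij}(\vxi^{(k)})$ outside the zero set of some nonzero polynomial.
\end{lem}
\begin{proof}
Apply quantifier elimination for algebraically closed fields. In all characteristics at once, solvability of \eqref{eq:dec} is equivalent to one Boolean combination of integer polynomial equations in the entries. Let $F$ be the product of the nonzero polynomials that occur. Solvability then has the same truth value wherever $F\neq0$. By genericity and the Schwartz--Zippel lemma, $F\ne0$ with probability tending to one as $q\to\infty$ through the primes. This proves the forward direction.

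For the other direction, the complex solutions form a variety defined over $\bQ$ that dominates the space of entries. By genericity, its pullback dominates the space of coding coefficients. Choose an irreducible subvariety, defined over a number field, on which the projection to the coefficients is dominant and has finite fibers of bounded size. Reduce it modulo the large primes that split completely in that field. By the Lang--Weil estimate, its rational points cover a fraction of the coefficient values that is bounded away from zero.
\end{proof}

Our bounds on $n^*$ therefore apply equally to linear schemes on partially connected wireless channels with $n$ generic complex fading blocks. The proofs below use only the forward direction of the lemma.

\textbf{Interference Graph:} The bipartite graph $\cH$ has the sources and destinations as nodes. Its edge set is $\cF=\{(S_j,D_i):S_j\in\cB_i\}$. For $e=(S_j,D_i)$ we write $\mM_e=\mM_{ij}$, and $\one_e$ denotes the corresponding unit vector of $\bZ^\cF$. For $x\in\bZ^\cF$ put $\mM^x=\prod_e\mM_e^{x_e}$. Distances and balls always refer to $\cH$, and $\diam(\cH)$ is the largest diameter of a component. The demands are \emph{$\rho$-local} if every destination is within distance $\rho$ of at least one source that it wants.

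Orient each edge from its source to its destination. A walk then has a signed edge count in $\bZ^\cF$, which we call its flow. Cycles are \emph{independent} if their flows are linearly independent over $\bQ$. The \emph{cycle rank} $\beta(E)$ of an edge set $E$ is the largest number of independent cycles in $E$. The \emph{cycle volume} of $\cH$ is
\[
\Gamma(R)=\max\ \prod_{h=1}^g\frac{R}{|\gamma_h|},
\]
where the maximum is over all families of $g\ge0$ independent cycles $\gamma_1,\dots,\gamma_g$ that lie in a common ball of radius $R$. The empty family gives $\Gamma(R)\geq1$. For a given $R$, one can compute $\Gamma(R)$ in polynomial time by running Horton's greedy cycle basis algorithm \cite{Horton} over $\bQ$ in each ball.

Finally, fix $\alpha\ge1$ with the following property. For every $s>0$ there is a random partition of the nodes into clusters such that nodes in one cluster are at distance at most $s$, and each node has a neighbor outside its cluster with probability at most $\alpha/s$. The value $\alpha=\diam(\cH)$ is trivially allowed. The padded decomposition theorems allow $\alpha=O(\log(K+M))$ for every graph \cite{Bartal}, and $\alpha=O(t)$ for graphs without a $K_t$ minor \cite{AGGNT} (see also \cite{KPR}).

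\section{Results for Achievable Rates}\label{sec:ach}
Everything in this section holds for $n_p^*$ as well as $n^*$, and the schemes succeed with probability tending to one. We first reduce code design to the choice of sets of exponents.

\begin{lem}\label{lem:mono}
For each label $\omega$ in a finite set and each source $S_j$, let $F_{\omega j}\subset\bZ^\cF$. Let $G_{\omega i}$ be the union of the sets $F_{\omega j}+\one_e$ over the edges $e=(S_j,D_i)$. Suppose that each $F_{\omega j}$ and $G_{\omega i}$ has at most $n/(L+1)$ elements, and that
\[
\sum_\omega|F_{\omega j}|=a\ \text{ for all }j,\qquad La+\sum_\omega|G_{\omega i}|\le nN\ \text{ for all }i.
\]
Then $(n,N,a)$ and $(nN,1,a)$ are feasible.
\end{lem}
\begin{proof}
Draw independent uniform vectors $w_\omega\in\bF_q^{nN}$, and give $\mV_j$ the columns $\mM^xw_\omega$ with $x\in F_{\omega j}$. At $D_i$ it suffices that the vectors
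\[
\mM_{ij}\mM^xw_\omega\quad(S_j\in\cA_i,\ x\in F_{\omega j}),\qquad \mM^yw_\omega\quad(y\in G_{\omega i})
\]
be linearly independent. There are at most $nN$ of them. At most $n$ share a label, and these carry distinct Laurent monomials in the transfer functions.

List the vectors label by label, and assign distinct coordinates to them while cycling through the $n$ transmissions. Vectors with the same label then get coordinates in different transmissions. Specialize $w_\omega$ to the indicator of the coordinates assigned to $\omega$. The square submatrix on the assigned coordinates becomes block diagonal. Each block evaluates distinct monomials in different transmissions, so the terms of its determinant are distinct monomials and do not cancel. By genericity, the minor is a nonzero rational function of the coding coefficients and the $w_\omega$. The Schwartz--Zippel lemma gives \eqref{eq:dec} with probability tending to one. The hypotheses remain true when $(n,N)$ is replaced by $(nN,1)$.
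\end{proof}

For example, let $\cH$ be connected with cycle rank $g$, and fix a spanning tree and a root. Use one label. Let $F_j$ consist of the integer unit flows from the root to $S_j$ whose values outside the tree are nonnegative and sum to less than $t$. Then $|F_j|=\binom{g+t-1}{g}$ and $|G_i|\le\binom{g+t}{g}$. For $g=0$ this is the scheme of \cite{DBV}. For $g\geq1$, the choice $t=\lceil g/\eps\rceil$ gives a bound of the classical kind \cite{CJ,OT},
\begin{equation}\label{eq:classical}
n^*(\eps)\le(L+1)(9/\eps)^g.
\end{equation}
To improve on it, we must pay only for nearby cycles, and pay less for long ones.

Fix $s\ge100\alpha$ and put $R=12000s$. For a node $o$, let $\cH_o$ be the subgraph induced by the ball of radius $s$ about $o$. The next lemma bounds a weighted count of its circulations by a product over cycles.

\begin{lem}\label{lem:count}
Suppose that $\cH_o$ has cycle rank $g\ge1$, and put $\lambda=\min\{2\alpha,g\}/s$. The ball of radius $R$ about $o$ contains independent cycles of lengths $\ell_1,\dots,\ell_g$ such that
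\[
\sum_z\exp(-\lambda\|z\|_1)\le\prod_{h=1}^g\frac{8s}{\ell_h},
\]
where $z$ ranges over the integer circulations of $\cH_o$.
\end{lem}
\begin{proof}
Choose $g$ cycles in the ball of radius $R$ greedily, each as short as possible subject to independence from the earlier ones. Since $\cH$ is bipartite, the fundamental cycles of a breadth-first tree of $\cH_o$ have length at most $2s$. Hence all $\ell_h\le2s$. We claim that, for every edge set $E$ of $\cH_o$ and every $u>0$,
\begin{equation}\label{eq:short}
\#\{h:\ell_h\le u\}\ge\beta(E)-\lambda s|E|/u.
\end{equation}
This is clear for $u\ge2s$, so let $u<2s$. Suppose first that $\lambda s=g$. If $|E|>u$, the right side is negative. Otherwise every cycle in $E$ has length at most $u$, and \eqref{eq:short} follows.

Suppose now that $\lambda s=2\alpha$. Some partition into clusters of diameter at most $u/2$ cuts at most $2\alpha|E|/u$ edges of $E$. The uncut edges have cycle rank at least the right side of \eqref{eq:short}. A cycle of uncut edges lies in one cluster. Join one of its nodes to all the others by shortest paths. This writes the cycle as a sum of closed walks of length at most $u$, all within distance $2s$ of $o$. Each such walk is a sum of cycles of length at most $u$. This proves \eqref{eq:short}.

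A cotree is the complement of a spanning tree of $\cH_o$. Let $y=\sum_T\pi_T\one_T$, with all $\pi_T>0$, be the point of least Euclidean norm in the convex hull of the indicators of cotrees $T$. Every $T$ that occurs minimizes $\langle y,\one_T\rangle$. Its complement is therefore a spanning tree of maximum weight for the weights $y$, and contains a maximal forest of each set $E_t=\{e:y_e>t\}$. It follows that $\sum_{e\in E_t}y_e=\beta(E_t)$. Apply \eqref{eq:short} to $E_t$ with $t=\lambda s/u$. With $U$ uniform on $(0,1)$, and omitting edges with $y_e=0$, we get
\[
\#\{h:\ell_h\le u\}\ge\sum_e(y_e-\lambda s/u)_+=\sum_ey_e\Pr\Big[\frac{\lambda s}{y_eU}\le u\Big].
\]
Integrate against $-\frac{d}{du}\ln(1+6s/u)$. This gives
\begin{equation}\label{eq:jensen}
\sum_h\ln\Big(1+\frac{6s}{\ell_h}\Big)\ge\sum_ey_e\,\bE\ln\Big(1+\frac{6y_eU}{\lambda}\Big)\ge\sum_ey_e\ln\Big(1+\frac{2y_e}{\lambda}\Big).
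\end{equation}
The last step uses convexity in $\ln U$ and $\bE\ln U=-1$.

Finally, $\|z\|_1\ge\sum_T\pi_T\sum_{e\in T}|z_e|/y_e$, and a circulation is determined by its values on any cotree. H\"older's inequality gives
\[
\sum_z\exp(-\lambda\|z\|_1)\le\prod_T\Big(\prod_{e\in T}\sum_{t\in\bZ}\exp(-\lambda|t|/y_e)\Big)^{\pi_T}\le\prod_e\Big(1+\frac{2y_e}{\lambda}\Big)^{y_e}.
\]
Combine this with \eqref{eq:jensen} and $1+6s/\ell_h\le8s/\ell_h$.
\end{proof}

\begin{lem}\label{lem:weights}
For every node $o$ there are functions $f_v^o:\bZ^\cF\to[0,\infty)$, one for each node $v$ of $\cH_o$, with the following properties.
\begin{enumerate}
\item Each has at most $\Gamma(R)$ nonzero values.
\item The sum of $f_v^o$ is $1$ if $v$ is a source, and at most $1+28\alpha/s$ if $v$ is a destination.
\item For each edge $e=(S_j,D_i)$ of $\cH_o$ and all $x$, we have $f_{S_j}^o(x)\le f_{D_i}^o(x+\one_e)$.
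\end{enumerate}
\end{lem}
\begin{proof}
Let $X_v$ be the set of integer unit flows from $o$ to $v$ in $\cH_o$, with $X_o$ the lattice of circulations. If $\cH_o$ is a tree, each $X_v$ is a single point, and we take its indicator. Otherwise, take $g,\lambda,\ell_h$ from Lemma \ref{lem:count} and put
\[
Z_v(t)=\sum_{x\in X_v}\exp(-t\|x\|_1),\qquad p_v(x)=\frac{\exp(-\lambda\|x\|_1)}{Z_v(\lambda)}\quad(x\in X_v).
\]
The set $X_v$ is a translate of $X_o$ by a vector of norm at most $s$. Hence $|\ln Z_v(t)-\ln Z_o(t)|\le ts$.

Let $B(u)$ count the circulations of norm at most $u$. By comparison of volumes, a set of points of norm at most $2u$ with mutual distances greater than $u$ has at most $5^g$ elements. Taking a maximal such set of circulations gives $B(2u)\le5^gB(u)$. Since $Z_o(t)=\int_0^\infty B(u/t)\exp(-u)\,du$, we have $Z_o(\lambda/2)\le5^gZ_o(\lambda)$. Using $\lambda s\le g$ and Lemma \ref{lem:count}, we obtain
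\[
\Big(\sum_x\sqrt{p_v(x)}\Big)^2=\frac{Z_v(\lambda/2)^2}{Z_v(\lambda)}\le25^g\exp(2g)Z_o(\lambda)\le J:=\prod_h\frac{1500s}{\ell_h}.
\]
Put $b_v=(p_v-1/(4J))_+$ and $\mu_v=\sum_xb_v(x)$. Since $\min\{p_v,1/(4J)\}\le\sqrt{p_v/(4J)}$, we have $\mu_v\ge1/2$.

For a source, define $f_{S_j}^o=b_{S_j}/\mu_{S_j}$. For a destination, define $f_{D_i}^o(x)$ as the maximum of $f_{S_j}^o(x-\one_e)$ over its edges $e=(S_j,D_i)$ in $\cH_o$. Property 3 is then immediate.

Along an edge, $p_{S_j}(x-\one_e)$ and $p_{D_i}(x)$ differ by a factor of at most $\exp(2\lambda)\le1+3\lambda$, since $\lambda\le1/50$. Hence $|b_{S_j}(x-\one_e)-b_{D_i}(x)|\le3\lambda p_{D_i}(x)$ and $\mu_{S_j}\ge\mu_{D_i}-3\lambda$. Therefore
\[
\sum_xf_{D_i}^o(x)\le\frac{\mu_{D_i}+3\lambda}{\mu_{D_i}-3\lambda}\le1+14\lambda,
\]
which gives property 2. Finally, $p_v>1/(8J)$ on the support of $f_v^o$. The support thus has at most $8J\le\prod_h(R/\ell_h)\le\Gamma(R)$ elements.
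\end{proof}

It remains to combine these local solutions.

\begin{thm}\label{thm:upper}
For every generic network and every $0<\eps<1$,
\[
n^*(\eps)\le(L+1)\,\Gamma(C\alpha/\eps),\qquad C=1.2\times10^6.
\]
It suffices to use packets of length $N=\lceil\nu s\rceil$, where $s=100\alpha/\eps$ and $\nu$ is the largest number of nodes in a ball of radius $s$. Alternatively, one may use single symbols and $N$ times as many transmissions.
\end{thm}
\begin{proof}
Let $n=(L+1)\lfloor\Gamma(R)\rfloor$. Draw a random partition at scale $s$, and name one node of each cluster as its center. Let $\tau_o(D_i)$ be the probability that the cluster of $D_i$ has center $o$. Let $\tau_o(S_j)$ be the probability that the cluster of $S_j$ has center $o$ and contains all neighbors of $S_j$. Then
\[
\sum_o\tau_o(D_i)=1,\qquad1-\frac\alpha s\le\sum_o\tau_o(S_j)\le1,\qquad\tau_o(S_j)\le\tau_o(D_i)\ \text{ for }S_j\in\cB_i.
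\]
If $\tau_o(S_j)>0$, then $S_j$ and all its edges belong to $\cH_o$.

Put $Q=nN/((L+1)(1+28\alpha/s))$. Use the labels $\omega=(o,t)$, with $t\le Q$ a positive integer, and set
\[
F_{\omega j}=\{x:\ Q\,\tau_o(S_j)f_{S_j}^o(x)\ge t\}.
\]
This set is empty if $\tau_o(S_j)=0$. By property 3, $G_{\omega i}$ lies in the set where $Q\,\tau_o(D_i)f_{D_i}^o\ge t$. So all these sets have at most $n/(L+1)$ elements, and
\[
\sum_\omega|G_{\omega i}|\le Q(1+28\alpha/s)=\frac{nN}{L+1}.
\]
For a source, rounding loses less than one for each pair $(o,x)$ with $f^o_{S_j}(x)>0$. Therefore
\[
Q\Big(1-\frac\alpha s\Big)-\frac{\nu n}{L+1}\le\sum_\omega|F_{\omega j}|\le Q.
\]
Let $a$ be the least of these sums, and discard exponents until every source has exactly $a$. Lemma \ref{lem:mono} applies, and
\[
\frac{(L+1)a}{nN}\ge\frac{1-\alpha/s}{1+28\alpha/s}-\frac\nu N\ge1-\frac{30\alpha}s\ge1-\eps.\qedhere
\]
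\end{proof}

\section{Results for Lower Bounds}\label{sec:conv}
We now consider arbitrary linear precoders, which need not be built from monomials. Let $\eps\le1/2$, and let $(n,N,a)$ be feasible with rate at least $(1-\eps)/(L+1)$. Put
\[
\eta=nN-(L+1)a,\qquad\delta=4L\eps,\qquad\text{so that}\quad0\le\eta\le\delta a.
\]
Given a solution of \eqref{eq:dec}, attach a subspace $\cV_v$ to each node. At $S_j$ take the span of $\mV_j$. At $D_i$ take a complement of $\cU_i$ that contains $\cW_i$. For every edge $e=(S_j,D_i)$, the space $\mM_e\cV_{S_j}$ then has codimension $\eta$ in $\cV_{D_i}$.

Let $\bT$ be the torus with one coordinate in $\bR/\bZ$ for each nonzero transfer function, with its uniform probability measure. Points $\theta^{(1)},\dots,\theta^{(n)}\in\bT$ define unitary matrices $\mM_{ij}$ with blocks $\chi(\theta_{ij}^{(k)})I_N$. For an $nN\times nN$ matrix $P$, write $P^{kl}$ for its $N\times N$ blocks and $\hat P$ for its block-diagonal part.

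\begin{lem}\label{lem:balance}
Let $\Sigma=-\Sigma$ be a closed subset of $\bT$ of measure at most $1/n$. Let $\pi$ be a probability distribution on the destinations. There are points $\theta^{(k)}\in\bT$ and orthogonal projections $P_v$ on $\bC^{nN}$, of rank $a$ at the sources, such that:
\begin{enumerate}
\item $\theta^{(k)}-\theta^{(l)}\notin\Sigma$ whenever $k\ne l$;
\item for each edge $e=(S_j,D_i)$, the matrix $P_{D_i}-\mM_eP_{S_j}\mM_e^*$ is an orthogonal projection of rank $\eta$;
\item $\sum_i\pi_i\big(\hat P_{D_i}+\sum_{S_j\in\cA_i}\hat P_{S_j}\big)=I$.
\end{enumerate}
\end{lem}
\begin{proof}
Fewer than $n$ translates of $\Sigma$ cannot cover $\bT$, so we can choose the points one at a time to satisfy condition 1. This condition is open, and a nonzero polynomial is nonzero on a dense subset of the unit torus. By Lemma \ref{lem:transfer}, we may therefore assume that \eqref{eq:dec} has a complex solution at these points. Let $B_v$ be a basis matrix of $\cV_v$.

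An invertible block-diagonal matrix $G$ commutes with every $\mM_{ij}$. Hence the projections onto the spaces $G\cV_v$ satisfy condition 2. We choose $G$ to nearly minimize
\[
\Psi(G)=\sum_i\pi_i\sum_{v\in\cA_i\cup\{D_i\}}\ln\det(B_v^*G^*GB_v)-\ln\det(G^*G).
\]
The square matrix $A_i$ with column blocks $\mM_{ij}B_{S_j}$ $(S_j\in\cA_i)$ and $B_{D_i}$ is invertible. The block form of Hadamard's inequality, applied to $GA_i$, gives $\Psi(G)\ge\sum_i\pi_i\ln|\det A_i|^2$. So $\Psi$ is bounded below.

Let $Y$ be the left side of condition 3 minus $I$, computed for the spaces $G\cV_v$. For a basis matrix $B$, the function $t\mapsto\ln\det(B^*\exp(-tY)B)$ has first derivative $-\tr(YP)$. Its second derivative is $\tr(Y^2P)-\tr(YPYP)\le\|Y\|_F^2$. Here $P$ projects onto the span of $\exp(-tY/2)B$. Consequently
\[
\Psi(\exp(-tY/2)G)\le\Psi(G)-t\|Y\|_F^2+\tfrac12(L+1)t^2\|Y\|_F^2.
\]
Taking $t=1/(L+1)$ shows that $Y\to0$ along any sequence on which $\Psi$ approaches its infimum. The projections converge along a subsequence, and their limits satisfy conditions 2 and 3.
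\end{proof}

Condition 2 and the triangle inequality show that a walk of length $t$ from $u$ to $v$, with flow $x$, satisfies
\begin{equation}\label{eq:walk}
\|P_v-\mM^xP_u\mM^{-x}\|_F^2\le\|P_v-\mM^xP_u\mM^{-x}\|_*\le t\eta.
\end{equation}
The first inequality holds because a difference of two orthogonal projections has operator norm at most one.

We will see that condition 3 forces a source to couple different transmissions, while \eqref{eq:walk} lets it couple only those whose phases nearly agree around most nearby cycles. Condition 1 excludes such pairs when $n$ is small.

\begin{thm}\label{thm:lower}
Put $R=10^{-4}/(L\eps)$. If a generic network has $R$-local demands, then
\[
n^*(\eps)\ge\Gamma(R)^{1-\sigma},\qquad\sigma=\frac1{40}\min\Big\{1,\frac{\diam(\cH)}R\Big\}.
\]
\end{thm}
\begin{proof}
We may assume $\Gamma(R)>1$, and in particular $\eps\le1/2$. Note that $\delta R=1/2500$. Let the cycles $\gamma_1,\dots,\gamma_g$ attain $\Gamma(R)$. Their lengths satisfy $\ell_h\le R$. For $\theta\in\bT$, let $\theta(\gamma_h)$ be the signed sum of $\theta$ around $\gamma_h$. Put
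\[
u_h=\frac{\ell_h}{25R},\qquad\psi_h(\theta)=\ln\max\Big\{1,\frac{\|\theta(\gamma_h)\|}{u_h}\Big\},\qquad\Lambda=\sum_h\Big(\frac\sigma2\ln\frac1{u_h}+\frac1{10}\Big),
\]
and let $\Sigma=\{\theta:\sum_h\psi_h(\theta)\le\Lambda\}$.

Since the cycles are independent, $\theta\mapsto(\theta(\gamma_h))_h$ is a surjective homomorphism of tori. For uniform $\theta$, its coordinates are thus independent and uniform, and $\bE\exp(-2\psi_h)\le4u_h$. By Markov's inequality, $\Sigma$ has measure at most
\[
\exp(2\Lambda)\prod_h4u_h\le\prod_h5u_h^{1-\sigma}\le\Gamma(R)^{-(1-\sigma)}.
\]
Suppose, for a contradiction, that $n\le\Gamma(R)^{1-\sigma}$. Choose a destination $D_i$ on $\gamma_1$ and a source $S_j\in\cA_i$ within distance $R$ of it. Apply Lemma \ref{lem:balance} with $\pi_i=1$, and write $P=P_{S_j}$.

\emph{Step 1: $P$ is far from block diagonal.} Taking the block-diagonal part does not increase the trace norm, and conjugation by $\mM^x$ does not change that part. So \eqref{eq:walk} gives $\|\hat P-\hat P_{D_i}\|_*\le R\eta$. Condition 3 gives $\hat P_{D_i}\preceq I-\hat P$. Hence
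\[
\tr\hat P^2\le\tr(\hat P\hat P_{D_i})+R\eta\le a-\tr\hat P^2+R\eta.
\]
It follows that
\[
\sum_{k\ne l}\|P^{kl}\|_F^2=a-\tr\hat P^2\ge(a-R\eta)/2\ge a/5.
\]
Draw a pair $k\ne l$ with probability proportional to $\|P^{kl}\|_F^2$, and put $\vartheta=\theta^{(k)}-\theta^{(l)}$.

\emph{Step 2: the phases of this pair nearly agree.} Every $\gamma_h$ is within distance $r=\min\{3R,\diam(\cH)\}$ of $S_j$. Walk from $S_j$ to $\gamma_h$, go around it $t$ times, and return by the same path. By \eqref{eq:walk} and Step 1,
\[
\bE\,|1-\chi(t\vartheta(\gamma_h))|^2\le5\delta(2r+t\ell_h).
\]
Summing a geometric series shows that $\frac1m\sum_{t=1}^m|1-\chi(t\phi)|^2\ge2-1/(m\|\phi\|)$. For $0<u\le1/2$, take $m=\lceil1/u\rceil\le2/u$. We obtain
\[
\Pr\big[\|\vartheta(\gamma_h)\|\ge u\big]\le10\delta r+\frac{10\delta\ell_h}u.
\]
Here $10\delta r\le\sigma/2$ and $10\delta\ell_h/u_h=1/10$. Integration against $du/u$ over $[u_h,1/2]$ gives
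\[
\bE\,\psi_h(\vartheta)\le\frac\sigma2\ln\frac1{u_h}+\frac1{10}.
\]
Summing over $h$, we find a pair with $\vartheta\in\Sigma$. This contradicts condition 1.
\end{proof}

Some assumption on the demands is necessary. Suppose that $L=1$, that $\cH$ has two components, and that each destination wants a source in the other component. The two groups of sources can then take turns and reach rate $1/2$ in two transmissions, however many cycles there are.

Theorem \ref{thm:lower} says nothing if all cycles are longer than $R$. The next result shows that long cycles can also be costly when the graph expands. It needs no locality assumption.

\begin{thm}\label{thm:expander}
Consider a generic network whose interference graph is $\kappa$-regular, with $\kappa\ge3$, and has second smallest Laplacian eigenvalue at least $\lambda_2>0$. There is $c=c(\kappa,\lambda_2,L)>0$ such that, for all $0<\eps<1$,
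\[
(c/\eps)^{(\kappa-2)K/2}\le n^*(\eps)\le(L+1)(9/\eps)^{(\kappa-2)K+1}.
\]
\end{thm}
\begin{proof}
The graph is connected, with $2K$ nodes and $\kappa K$ edges, so the upper bound is \eqref{eq:classical}. Below, implied constants depend only on $\kappa,\lambda_2,L$. By decreasing $c$, we may assume that $\delta$ is small.

For a constant $C_0$ fixed at the end, let $\Sigma$ consist of the $\theta\in\bT$ for which there are phases $\phi_v\in\bR/\bZ$ with
\begin{equation}\label{eq:sigma}
\sum_{e=(S_j,D_i)}\|\theta_e+\phi_{S_j}-\phi_{D_i}\|^2\le C_0\delta K.
\end{equation}
This set is closed and symmetric. Round each $\phi_v$ to a multiple of $1/\lceil\delta^{-1/2}\rceil$. In the $\kappa K$ edge coordinates, this covers $\Sigma$ by at most $(4/\delta)^K$ balls of radius $O(\sqrt{\delta K})$. Each has volume at most $O(\delta)^{\kappa K/2}$. So $\Sigma$ has measure at most $O(\delta)^{(\kappa-2)K/2}$. It suffices to derive a contradiction from the assumption that this measure is at most $1/n$.

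For each source $S_j$, fix a destination $D_{i(j)}$ that wants it. Apply Lemma \ref{lem:balance} with $\pi$ the law of $i(j)$ for uniform $j$, so that $\pi_i\le L/K$. By condition 2,
\begin{equation}\label{eq:energy}
\sum_{e=(S_j,D_i)}\|P_{D_i}-\mM_eP_{S_j}\mM_e^*\|_F^2=\kappa K\eta.
\end{equation}
Let $\bar P$ be the mean of the $\hat P_v$. The diagonal blocks in \eqref{eq:energy} and the spectral gap give $\sum_v\|\hat P_v-\bar P\|_F^2\le\kappa K\eta/\lambda_2$. So $\hat P_{S_j}$ and $\hat P_{D_{i(j)}}$ both have mean distance $O(\sqrt\eta)$ from $\bar P$.

Condition 3 gives $\bE_j(\hat P_{S_j}+\hat P_{D_{i(j)}})\preceq I$. Take the trace against $\hat P_{S_{j'}}$, which has norm at most $\sqrt a$, and average over $j'$. This yields $2\,\bE_j\|\hat P_{S_j}\|_F^2\le a+O(\sqrt{a\eta})$. For small $\delta$, it follows that
\[
\sum_v\sum_{k\ne l}\|P_v^{kl}\|_F^2\ge Ka/4.
\]
Compare this with the off-diagonal blocks in \eqref{eq:energy}. Some matrix position, in a block with $k\ne l$, defines a nonzero function $f$ on the nodes with
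\[
\sum_{e=(S_j,D_i)}|f_{D_i}-\chi(\vartheta_e)f_{S_j}|^2\le4\kappa\delta\sum_v|f_v|^2,\qquad\vartheta=\theta^{(k)}-\theta^{(l)}.
\]
Normalize so that $\sum_v|f_v|^2=2K$, and write $f_v=|f_v|\chi(\phi_v)$. Let $\mu$ be the mean of $|f_v|$. The spectral gap, applied to $|f|$, gives $\sum_v(|f_v|-\mu)^2=O(\delta K)$. In particular $\mu\ge1/2$. Replacing $f_v$ by $\mu\chi(\phi_v)$ keeps the left side above of size $O(\delta K)$. Hence $\vartheta$ satisfies \eqref{eq:sigma} for a suitable $C_0=C_0(\kappa,\lambda_2)$, contrary to condition 1.
\end{proof}

There are bipartite regular expanders of fixed degree and girth $\Omega(\log K)$ \cite{LPS}. They have $\Gamma(R)=1$ for all $R$ up to the girth, yet they need $2^{\Omega(K)}$ transmissions at a fixed small $\eps$. So $\alpha$ cannot be replaced by $o(\log K)$ in Theorem \ref{thm:upper}.

Both proofs pass through the complex numbers. For fields such as $\bF_{2^m}$ we obtain a weaker bound, in which the admissible $\eps$ depends on the number of cycles used. The proof applies Petridis's argument \cite{Petridis} to subspaces, as in \cite{Lecouvey}.

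\begin{thm}\label{thm:charp}
Let the network be generic in characteristic $p$, with $R$-local demands. Suppose that a ball of radius $R$ contains $g\geq1$ independent cycles, of lengths $\ell_1,\dots,\ell_g$. If $\eps\le1/(160Lg^2R)$, then $n_p^*(\eps)\ge\prod_h(R/\ell_h)$.
\end{thm}
\begin{proof}
Let $T_h=\mM^x$, where $x$ is the flow of the $h$th cycle. Let $\cP$ be the span of all powers $T_h^t$ with $0\le t\le R/\ell_h$. Suppose that $n\le\prod_h(R/\ell_h)$. The span $\cP^g$ of the $g$-fold products contains at least $n$ distinct monomials. By the determinant argument of Lemma \ref{lem:mono}, with probability tending to one all transfer matrices are invertible and $\cP^g$ contains every block-diagonal matrix with scalar blocks. We show that \eqref{eq:dec} then has no solution.

The function $\dim(\cX+\cY)-\dim(\cX\cap\cY)$ is a metric on subspaces. For a walk of length $t$ from $u$ to $v$ with flow $x$, the spaces $\cV_u$ and $\mM^{-x}\cV_v$ are at distance at most $t\eta$. Choose $D_i$ and $S_j$ as in Theorem \ref{thm:lower}. Pull back to $S_j$, along shortest paths, the space $\cV_{D_i}$ and the space at one node of each cycle. Call the results $\cY_0,\cY_1,\dots,\cY_g$. Each is within $3R\eta$ of $\cV_{S_j}$, and $T_h\cY_h$ is within $\ell_h\eta$ of $\cY_h$. Thus $\cY=\cV_{S_j}\cap\cY_0\cap\dots\cap\cY_g$ satisfies
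\[
\dim\cY\ge a-6gR\eta,\qquad\dim\cP\cY\le a+4gR\eta.
\]
Let $\cX\subseteq\cY$ be a nonzero subspace that minimizes $\zeta=\dim\cP\cX/\dim\cX$. Then $\zeta\le1+20gR\delta\le1+1/(2g)$.

The function $\Phi(\cZ)=\dim\cP\cZ-\zeta\dim\cZ$ is submodular, and is unchanged when $\cZ$ is multiplied by a monomial $T$ in the $T_h$. It vanishes on $\cX$ and is nonnegative on subspaces of $\cX$. Hence
\[
\Phi(\cZ+T\cX)\le\Phi(\cZ)+\Phi(T\cX)-\Phi(\cZ\cap T\cX)\le\Phi(\cZ).
\]
It follows that $\Phi(\cP^t\cX)\le0$ for all $t$, and so $\dim\cP^g\cX\le\zeta^g\dim\cX<2\dim\cX$.

On the other hand, $\mM_{ij}\cX\subseteq\cU_i$ and $\mM^x\cX\subseteq\cV_{D_i}$, where $x$ is the flow of the chosen path to $D_i$. These two copies of $\cX$ meet only in zero, and both lie in $\cP^g\cX$. This is a contradiction.
\end{proof}

\section{Results for Particular Topologies}\label{sec:top}
First fix a generic network in which each destination is connected in $\cH$ to a source it wants. Let $g$ be the largest cycle rank of a component. Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:charp} show that $n^*(\eps)$ and $n_p^*(\eps)$ are $\Theta(\eps^{-g})$ as $\eps\to0$. The forest and the single cycle of \cite{DBV} correspond to $g=0$ and $g=1$.

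For growing networks, we give three examples with unicast demands. In each, the nodes of a \emph{cell graph} carry one source and the destination that wants it, and adjacent cells interfere with each other. Then $\cH$ is the bipartite double cover of the cell graph. A triangle of cells gives a cycle of length six, and the demands are $3$-local if every cell lies in a triangle.

\begin{cor}
Fix $k\ge2$. Consider a generic network with cells $\{1,\dots,m\}^k$, two of which are adjacent when they are at $\ell_\infty$ distance one. For small $\eps$ and all $m\ge1/\eps$,
\[
\log n^*(\eps)=\Theta\big(\eps^{-k}\log(1/\eps)\big),
\]
with constants depending only on $k$. The same holds if packets are restricted to one symbol.
\end{cor}
\begin{proof}
Distances in $\cH$ and $\ell_\infty$ distances differ by at most three. Randomly shifted cubes show that $\alpha$ is bounded. A ball of radius $R$ has $O(R^k)$ edges, so $\log\Gamma(R)=O(R^k\log R)$. For large $R\le m$, some ball contains $\Omega(R^k)$ disjoint cycles of length six, which gives a matching lower bound. Apply \eqref{eq:main}. The packet length in Theorem \ref{thm:upper} is polynomial in $1/\eps$, which proves the last claim.
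\end{proof}

In a sufficiently large two-dimensional array, the least possible rate loss with $n$ transmissions is therefore of order $\sqrt{\log\log n/\log n}$.

\begin{cor}
Consider generic groupcast networks with fixed $L$, whose interference graphs have bounded degree and exclude a fixed minor. Rate $(1-\eps)/(L+1)$ is achievable with $\exp(\exp(O(1/\eps)))$ single-symbol transmissions, whatever the size of the network. For small $\eps$, some networks of degree at most four with no $K_7$ minor have $n^*(\eps)\geq\exp(\exp(\Omega(1/\eps)))$.
\end{cor}
\begin{proof}
Here $\alpha$ is bounded, and a ball of radius $R$ has $\exp(O(R))$ edges. Theorem \ref{thm:upper} gives the first claim. For the second, take as cell graph a deep complete binary tree with siblings joined. Its double cover has degree at most four and treewidth at most five, so it has no $K_7$ minor. The ball of radius $R$ about the root contains $2^{\Omega(R)}$ edge-disjoint cycles of length six. Apply Theorem \ref{thm:lower}.
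\end{proof}

\begin{cor}
There is an absolute constant $c>0$ such that every generic fully connected unicast network with $K\ge3$ satisfies
\[
(c/\eps)^{K^2-3K+1}\le n^*(\eps)\le2(9/\eps)^{K^2-3K+1}\qquad(0<\eps<1).
\]
\end{cor}
\begin{proof}
The graph has diameter three and cycle rank $g=K^2-3K+1$. The upper bound is \eqref{eq:classical}. A breadth-first tree gives $\Gamma(R)\ge(R/6)^g$ for $R\ge6$. In Theorem \ref{thm:lower} we then have $\sigma=3/(40R)$, so $R^\sigma$ is bounded and the lower bound follows. For $R<6$ it is trivial if $c$ is small enough.
\end{proof}

\section{Conclusion}\label{sec:concl}
For generic networks with local demands over large prime fields, the length of linear alignment is governed by the cycle volume of the interference graph. For fixed $L$, the two bounds differ by the exponent $39/40$ and by a rescaling of $\eps$. The rescaling is constant for planar graphs and lattices, and at most logarithmic in general. Within that margin, arbitrary linear precoders do no better than monomial precoders on overlapping clusters.

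We have not proved \eqref{eq:main} in a fixed small characteristic, where only its upper bound and Theorem \ref{thm:charp} are available. Our lower bounds also do not cover nonlinear codes, or networks whose interior coefficients are designed. Finally, it remains open which families of bounded degree, between minor-free graphs and expanders, admit a length independent of the network size.

\end{document}
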